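# Optimal Tail Bounds for the Last Update in Online Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The RSAGD algorithm of Wang and Guo stops changing its hypothesis after a finite random time $T$, and its final hypothesis is $\epsilon$-optimal with probability 1. We determine how light the tail of $T$ can be for any algorithm with this property. The loss is bounded and Lipschitz on a compact set, and no hypothesis is $\epsilon$-optimal for all distributions. For regular $h$, a distribution-free bound $P(T\ge t)\le Ce^{-th(t)}$ is attainable if and only if $\int^\infty h(t)^{1/p}\,dt/t<\infty$. Here $p=2$ for i.i.d. observations, and $p=\max\{2,1/a\}$ for \*-mixing observations with coefficients at most $Km^{-a}$, $a\ne1/2$. On i.i.d. data, exponential tails are impossible even with distribution-dependent constants. For i.i.d. data on a finite alphabet, we also find the best exponent over a long range of times, including its leading constant. RSAGD itself can have $E[T]=\infty$, but with a slowly rising threshold and a sweeping search it achieves every attainable rate in the integral test.

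**Key Words:** ERM, finite-step convergence, lower bound, hysteresis, \*-mixing

## 1 Introduction

An online learner is often required to be accurate and also to stop revising its hypothesis, for instance when each revision means redesigning a controller. Wang and Guo [1], following an idea of Guo [2], met both requirements for empirical risk minimization (ERM) with a non-convex loss and \*-mixing data. Their algorithm accepts a random candidate or a gradient step only if it lowers the empirical risk by $\epsilon$. They proved that the time $T$ of the last update is almost surely finite.

Related questions arise in several fields. Morse, Mayne and Goodwin [3] used hysteresis to stop switching in adaptive control, and Hespanha, Liberzon and Morse [4] bounded the number of switchings. Cover [5] and Dembo and Peres [6] studied tests that make finitely many errors. Hjort and Fenstad [7] analysed the last time an estimator is far from its target. Zhou and Spall [8] obtained convergence rates for noisy random search with a threshold. Hanneke and Moran [9] classified the distribution-dependent rates of the excess risk in binary classification. Closest to our lower bounds is the work of Nacu and Peres [10], who showed that a function of a coin's bias can be simulated in a time with exponential tails only if it is analytic.

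To our knowledge, however, the optimal tail of $T$ has not been determined. Accuracy alone can be had with exponentially small failure probability, and one might expect the same of $T$. We show that this is false for every nontrivial problem with a bounded Lipschitz loss on a compact set. Under \*-mixing with coefficients at most $Km^{-a}$, the distribution-free bound
$$P(T\ge t)\le C\exp\{-t/(\log t)^b\}$$
is attainable exactly when $b>\max\{2,1/a\}$. For i.i.d. data the condition is $b>2$.

The lower bound uses a source that drifts so slowly that its whole history always looks plausible for some stationary source. An algorithm that settles too quickly cannot react to the drift, and so it keeps a wrong hypothesis forever.

Sect. 2 gives the definitions and the algorithm. Sect. 3 proves the integral test, its distribution-dependent counterpart and the exact constant. Sect. 4 contains two examples, and Sect. 5 concludes.

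## 2 Preliminaries

Let $z_1,z_2,\dots$ be a stationary sequence in a Borel space $Z$ with marginal law $\pi$. Put $\mathcal F_n=\sigma\{z_1,\dots,z_n\}$, with $\mathcal F_n$ trivial for $n\le0$.

**Definition 2.1:** For $K,a>0$, the class $\mathcal M(K,a)$ consists of the stationary sequences such that
$$|P(A\cap B)-P(A)P(B)|\le Km^{-a}P(A)P(B)\tag{1}$$
for all $n,m\ge1$, $A\in\mathcal F_n$ and $B\in\sigma\{z_{n+m}\}$. The class of i.i.d. sequences is denoted by $\mathcal I$.

Condition (1) is the \*-mixing of [1] with a polynomial rate. Throughout, $\mathcal C$ is one of these classes, and
$$p=2\ \text{ for }\mathcal I,\qquad p=\max\{2,1/a\}\ \text{ for }\mathcal M(K,a).$$
We call $\mathcal C$ *noncritical* unless it is $\mathcal M(K,1/2)$.

Fix $\epsilon\in(0,1)$, a compact set $D\subset\mathbb R^d$ and a measurable loss $\ell$. Write
$$L_\pi(w)=\int\ell(w,z)\,\pi(dz),\qquad L_t(w)=\frac1t\sum_{i=1}^t\ell(w,z_i),\qquad \Delta_t=\sup_{D}|L_t-L_\pi|.$$
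The excess risk is $g_\pi(w)=L_\pi(w)-\min_DL_\pi$, and $S_\pi=\{w\in D:g_\pi(w)\le\epsilon\}$.

**Definition 2.2:** An *algorithm* outputs $w_t\in D$ as a measurable function of $z_1,\dots,z_t$ and an independent random seed. Its last update is
$$T=\sup\{t\ge1:w_t\ne w_{t-1}\},\qquad \sup\emptyset=0.$$
It is *admissible* for $\mathcal C$ if, for every sequence in $\mathcal C$, almost surely $T<\infty$ and $w_T\in S_\pi$.

An algorithm may know $\ell$, $D$, $\epsilon$ and $\mathcal C$, and its computation is unrestricted.

**Definition 2.3:** A *rate* is a nonincreasing function $h:[1,\infty)\to(0,\infty)$ such that $\sqrt t\,h(t)$ is nondecreasing. It is *attainable* on $\mathcal C$ if there are an admissible algorithm and a constant $C$ with
$$\sup_{P\in\mathcal C}P(T\ge t)\le Ce^{-th(t)},\qquad t=1,2,\dots\tag{2}$$

Only large $t$ matter in (2), so monotonicity is needed only eventually. We use the notation
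$$I_k=\{t:2^k\le t<2^{k+1}\},\qquad h_k=h(2^k),\qquad\psi_k=2^kh_k.$$
Note that $\psi_{k+1}\ge\sqrt2\,\psi_k$.

We next describe the algorithm. Let $\eta_t\in D$ be a search point, and let $\tilde w_t\in D$ be a projected gradient step for $L_t$ from $w_{t-1}$ (any point of $D$ will do in our proofs). Let $u_t$ be whichever of the two has the smaller value of $L_t$. Given thresholds $\gamma_t$, set
$$w_t=\begin{cases}u_t&\text{if }L_t(u_t)\le L_t(w_{t-1})-\gamma_t,\\ w_{t-1}&\text{otherwise.}\end{cases}\tag{3}$$
RSAGD is the case where $\gamma_t\equiv\epsilon$ and the $\eta_t$ are i.i.d. uniform on $D$.

We will instead let $\gamma_t$ rise and use a *sweeping search*, in which $\{\eta_t:t\in I_k\}$ is a $C_D2^{-k/d}$-net of $D$ for each $k$. Such nets exist for a suitable constant $C_D>0$.

**Assumption 2.1:** The loss takes values in $[0,1]$ and is $G$-Lipschitz in $w$ for every $z$, where $G>0$.

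**Assumption 2.2:** No $w\in D$ belongs to $S_\pi$ for every law $\pi$ on $Z$.

The first assumption follows from that of [1] after normalization. If the second fails, a constant algorithm is admissible. Both are in force from now on. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Main results

We begin with a concentration inequality. Its proof uses the mixingale decomposition of McLeish [11]. For $a>1/2$, see also Peligrad, Utev and Wu [12].

**Lemma 3.1:** If $\mathcal C$ is noncritical, then for all $P\in\mathcal C$, $t\ge1$ and $0<\delta\le1$,
$$P(\Delta_t>\delta)\le C\delta^{-d}e^{-ct\delta^p},$$
where $c$ and $C$ depend only on $\mathcal C$, $D$ and $G$.

*Proof.* Since $\mathcal I\subset\mathcal M(1,1)$, it suffices to treat $\mathcal M(K,a)$. Fix $w$ and put
$$X_i=\ell(w,z_i)-L_\pi(w),\qquad Y_i^l=E[X_i\mid\mathcal F_{i-2^l}].$$
Integrating (1) over the level sets of $\ell(w,\cdot)$ gives $|Y_i^l|\le K2^{-al}$. Let $J\ge0$ be the least integer with $K2^{-aJ}\le\delta/2$, and write
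$$X_i-Y_i^J=(X_i-Y_i^0)+\sum_{l<J}(Y_i^l-Y_i^{l+1}).$$

Say that $X$ has parameter $s$ if $Ee^{xX}\le e^{x^2s^2/2}$ for all real $x$. By Hölder's inequality, parameters are subadditive.

The terms $X_i-Y_i^0$ are martingale differences bounded by 2. Along each residue class of $i$ modulo $2^{l+1}$, the terms $Y_i^l-Y_i^{l+1}$ are martingale differences bounded by $2K2^{-al}$. Apply the Azuma–Hoeffding bound in each class and the Cauchy–Schwarz inequality across classes. This shows that $\sum_{i\le t}(X_i-Y_i^J)$ has parameter $s\sqrt t$, where
$$s=2+2K\sum_{l<J}2^{(l+1)/2-al}\le C\delta^{1-p/2}.$$
The last inequality uses $a\ne1/2$ and $2^{aJ}\le C/\delta$. Hence
$$P(|L_t(w)-L_\pi(w)|>\delta)\le2e^{-t\delta^2/(8s^2)}\le2e^{-ct\delta^p}.$$
Applying this with $\delta/2$ on a $\delta/(4G)$-net of $D$ proves the lemma. □

The next two lemmas prepare the lower bound.

**Lemma 3.2:** There are $\beta>0$ and laws $\pi^0,\pi^1,\dots,\pi^r$ on a finite set $Z_0\subset Z$, each giving mass at least $\beta$ to every point of $Z_0$, such that $\bigcap_{i=1}^rS_{\pi^i}=\emptyset$.

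*Proof.* Let $g_z$ be the excess risk under the point mass at $z$. Since $g_\pi\le\sup_zg_z$, Assumption 2.2 shows that the open sets $\{w:g_z(w)>\epsilon\}$ cover $D$. By compactness, there is a set $Z_0=\{z^1,\dots,z^r\}$ with $\min_w\max_ig_{z^i}(w)>\epsilon$.

Let $\pi^0$ be uniform on $Z_0$. Let $\pi^i$ be the mixture of $\pi^0$ and the point mass at $z^i$, with weights $\nu$ and $1-\nu$. Then $|g_{\pi^i}-g_{z^i}|\le2\nu$, so any sufficiently small $\nu>0$ works, with $\beta=\nu/r$. □

Fix $i\in\{1,\dots,r\}$ and put $\pi_\theta=(1-\theta)\pi^0+\theta\pi^i$ for $0\le\theta\le1$. Given a rate $h$, a number $c_0>0$ and an integer $k_0\ge1$, define
$$\theta_k=0\quad(k\le k_0),\qquad\theta_{k+1}=\min\{1,\ \theta_k+c_0h_k^{1/p}\}\quad(k\ge k_0).\tag{4}$$
Under the *drifting source* $Q^i$, the observations are independent and $z_t\sim\pi_{\theta_k}$ for $t\in I_k$.

**Lemma 3.3:** Let $c_0$ be sufficiently small and $k_0$ sufficiently large. Then for every $k\ge k_0$ there is $R_k\in\mathcal C$ such that
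$$Q^i(E)\le e^{\psi_k/4}R_k(E)^{1/2}\tag{5}$$
for all events $E$ determined by the seed and $\{z_t:t<2^{k+1}\}$. If $p=2$, one can take $R_k$ to be i.i.d. with law $\pi_{\theta_k}$.

*Proof.* Constants in this proof do not depend on $c_0$, $k_0$ or $k$. For $0\le j<k$, put $A_j=\theta_k-\theta_j$. Since $h_l\le2^{(k-l)/2}h_k$ for $l\le k$, summing (4) gives $A_j\le Cc_0(2^{(k-j)/2}h_k)^{1/p}$. Therefore
$$2^jA_j^p\le Cc_0^p\,2^{-(k-j)/2}\psi_k.\tag{6}$$

*Step 1: the case $p=2$.* We have $\chi^2(\pi_{\theta_j}\|\pi_{\theta_k})\le2A_j^2/\beta$. On the observations before time $2^{k+1}$, (6) gives
$$E_{R_k}\Big(\frac{dQ^i}{dR_k}\Big)^2\le\exp\Big\{\frac2\beta\sum_{j<k}2^jA_j^2\Big\}\le e^{\psi_k/2}$$
for small $c_0$. The Cauchy–Schwarz inequality yields (5).

*Step 2: construction for $p=1/a>2$.* Let $m_j$ be the largest power of two not exceeding
$$\min\big\{2^j,\ \max\{1,(\beta K/A_j)^p\}\big\},$$
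with $m_j=2^j$ if $A_j=0$. Take independent random variables $U$ and $\xi^j_l$ for $0\le j<k$ and $l\ge0$. Here $U$ is uniform on $\{0,\dots,2^k-1\}$, and $\xi^j_l$ is Bernoulli with mean $2^{j-k}$. Put
$$X_t^j=\xi^j_{\lfloor(t+U)/m_j\rfloor},\qquad\Theta_t=\theta_k-\max_{j<k}A_jX_t^j\in[0,1].$$
Given these variables, draw the $z_t$ independently from $\pi_{\Theta_t}$. Call the resulting law $R_k$. It is stationary because every $m_j$ divides $2^k$.

*Step 3: $R_k$ satisfies (1).* Fix $n,m\ge1$. The variables $X^j_{n+m}$ with $m_j\le m$ come from blocks that begin after time $n$. Their joint law does not depend on $U$, so they are jointly independent of $\mathcal F_n$.

If $m_j>m$, then $m_j\le(\beta K/A_j)^p$, and so $A_j\le\beta Km^{-a}$. Thus $\Theta_{n+m}$ is a variable independent of $\mathcal F_n$ minus a variable with values in $[0,\beta Km^{-a}]$.

For $z\in Z_0$, the map $\theta\mapsto\pi_\theta(z)$ is affine with slope in $[-1,1]$, and its values are at least $\beta$. Hence
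$$|R_k(z_{n+m}=z\mid\mathcal F_n)-R_k(z_{n+m}=z)|\le\beta Km^{-a}\le Km^{-a}R_k(z_{n+m}=z).$$
Summing over $z$ and integrating over $A$ gives (1).

*Step 4: comparison.* Let $\Omega_0$ be the event that $U=0$ and $X_t^j=\mathbf 1\{t\in I_j\}$ for all $j<k$ and $1\le t<2^{k+1}$. Given $\Omega_0$, the observations before time $2^{k+1}$ have exactly the law $Q^i$.

When $U=0$, the set $I_j$ is a union of $2^j/m_j$ blocks of length $m_j$. Therefore
$$R_k(\Omega_0)\ge2^{-k}\prod_{j<k}(2^{j-k})^{2^j/m_j}(1-2^{j-k})^{2^{k+1}/m_j}.$$
The choice of $m_j$ gives $2^j/m_j\le1+2^{j+1}(A_j/(\beta K))^p$. Using $-\log(1-x)\le2x$ on $[0,1/2]$ and then (6), we obtain
$$-\log R_k(\Omega_0)\le k+\sum_{j<k}\frac{2^j}{m_j}(k-j+4)\le6k^2+Cc_0^p\psi_k.$$
Since $\psi_k\ge2^{k/2}\psi_0$, this is at most $\psi_k/4$ for small $c_0$ and large $k_0$. Thus $Q^i(E)\le e^{\psi_k/4}R_k(E)$, which implies (5). □

We can now prove the integral test.

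**Theorem 3.1:** Let Assumptions 2.1 and 2.2 hold, and let $\mathcal C$ be noncritical. A rate $h$ is attainable on $\mathcal C$ if and only if
$$\int_1^\infty h(t)^{1/p}\,\frac{dt}t<\infty.\tag{7}$$
When (7) holds, $h$ is attained by algorithm (3) with a sweeping search and deterministic nondecreasing thresholds in $[\epsilon/2,\epsilon]$. Condition (7) is also necessary when $a=1/2$.

*Proof.* By monotonicity, (7) is equivalent to $\sum_kh_k^{1/p}<\infty$.

*Step 1: the thresholds.* Suppose that the series converges. With $c$ from Lemma 3.1, let
$$\delta_k=(5h_k/c)^{1/p}+GC_D2^{-k/d}.$$
This sequence is nonincreasing and summable. Choose $k_1$ with $6\sum_{k\ge k_1}\delta_k\le\epsilon/2$. On $I_k$, use the threshold
$$\Gamma_k=\frac\epsilon2+6\sum_{k_1\le j<k}\delta_j.$$

For $k\ge k_1$, let $E_k$ be the event that $\Delta_s\le\delta_j$ for all $j\ge k$ and $s\in I_j$. Since $\delta_j^{-d}\le C2^j$, Lemma 3.1 gives
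$$P(E_k^c)\le C\sum_{j\ge k}4^je^{-5\psi_j}\le Ce^{-4\psi_k}\tag{8}$$
uniformly over $P\in\mathcal C$.

*Step 2: on $E_k$, there is no update after $I_k$.* The sweeping search provides $s\in I_k$ with $g_\pi(\eta_s)\le\delta_k$. In both cases of (3), $L_s(w_s)\le L_s(\eta_s)+\Gamma_k$. Hence
$$g_\pi(w_s)\le\Gamma_k+3\delta_k\le\epsilon.\tag{9}$$
An update in $I_j$ with $j\ge k$ lowers $L_\pi$ by at least $\Gamma_j-2\delta_j>0$. So (9) persists at all later times.

For $j>k$, the decrease would be at least $\Gamma_{k+1}-2\delta_k=\Gamma_k+4\delta_k$, which (9) rules out. Thus $T<2^{k+1}$ and $w_T\in S_\pi$ on $E_k$.

By (8), the algorithm is admissible. Since $th(t)\le4\psi_k$ for $t\in I_{k+1}$, (8) also gives (2).

*Step 3: necessity.* Suppose that an admissible algorithm satisfies (2) and that the series diverges. Run the algorithm on $Q^i$.

By (4), $\theta_k=1$ for all large $k$. Thus $Q^i$ differs from the i.i.d. law with marginal $\pi^i$ in only finitely many coordinates. It is absolutely continuous with respect to that law, because $\pi^i$ has full support on $Z_0$. Consequently $T<\infty$ and $w_T\in S_{\pi^i}$ hold $Q^i$-almost surely.

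By (2), an update in $I_k$ has $R_k$-probability at most $Ce^{-\psi_k}$. Put $\tau=2^{k_0}-1$. For large $k_0$, Lemma 3.3 gives
$$Q^i(w_\tau\notin S_{\pi^i})\le Q^i(T>\tau)\le\sqrt C\sum_{k\ge k_0}e^{-\psi_k/4}<\frac1r,\qquad i=1,\dots,r.$$
The law of $w_\tau$ is the same under every $Q^i$. Hence $w_\tau\in\bigcap_iS_{\pi^i}$ with positive probability, contradicting Lemma 3.2. □

**Corollary 3.1:** Let Assumptions 2.1 and 2.2 hold, and let $b>0$. The rate $(\log t)^{-b}$ is attainable on $\mathcal I$ if and only if $b>2$. For all $K,a>0$, it is attainable on $\mathcal M(K,a)$ if and only if $b>\max\{2,1/a\}$.

*Proof.* Only sufficiency at $a=1/2$ remains. For $b>2$, choose $a'\in(1/b,1/2)$ and use $\mathcal M(K,1/2)\subset\mathcal M(K,a')$. □

**Remark 1:** By Lemma 3.1, exact ERM is $\epsilon$-optimal from time $O(\log\frac1\delta)$ onward with probability $1-\delta$. One admissible algorithm can also make its last update by time $O(\log\frac1\delta\,(\log\log\frac1\delta)^b)$ with that probability, uniformly over $\mathcal C$ and for all small $\delta$, exactly when $b>p$. The extra factor is the cost of ceasing to update.

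We next allow the constants to depend on the distribution. The perturbation argument in part (i) is in the spirit of [10].

**Theorem 3.2:** Let Assumptions 2.1 and 2.2 hold.

(i) For every algorithm admissible for $\mathcal I$, there is an i.i.d. law under which $E[e^{cT}]=\infty$ for all $c>0$.

(ii) If $\mathcal C$ is noncritical and $h$ is a rate tending to 0, then some admissible algorithm satisfies $P(T\ge t)\le C_Pe^{-th(t)}$ for every $P\in\mathcal C$ and $t\ge1$.

*Proof.* (i) Let $\Pi_0$ be the union of the segments from $\pi^0$ to $\pi^1,\dots,\pi^r$. Write $P_\pi$ for the i.i.d. law with marginal $\pi$. If the assertion fails, then each $\pi\in\Pi_0$ satisfies $P_\pi(T\ge t)\le C_\pi e^{-c_\pi t}$ for some $c_\pi>0$.

All $\pi'$ in a neighbourhood of $\pi$ in $\Pi_0$ satisfy $\pi'\le e^{c_\pi/2}\pi$ on $Z_0$. For these laws,
$$P_{\pi'}(w_s\ne w_{s-1})\le C_\pi e^{-c_\pi s/2}.$$
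Sum over $s\ge t$ and take a finite subcover of $\Pi_0$. This gives (2) on $\{P_\pi:\pi\in\Pi_0\}$ with a constant $h$. When $p=2$, Step 3 of Theorem 3.1 uses only these laws, so we reach the same contradiction.

(ii) Let $D_0$ be a finite $\epsilon/(2G)$-net of $D$, and put $g^0=L_\pi-\min_{D_0}L_\pi$. Let $\delta_t=(3h(t)/c)^{1/p}$, with $c$ from Lemma 3.1. Start in $D_0$ and use (3), taking $u_t$ to be a minimizer of $L_t$ on $D_0$ and $\gamma_t=\epsilon/2-2\delta_t$.

For large $t$, with probability at least $1-Ce^{-2th(t)}$, we have $\Delta_s\le\delta_s$ for all $s\ge t$. On this event, a hypothesis with $g^0\ge\epsilon/2$ is replaced at time $t$ by one with $g^0\le2\delta_t$. In any case, therefore, $g^0(w_t)<\epsilon/2$, and so $w_t\in S_\pi$.

Since $D_0$ is finite, $g^0(w_t)\le\epsilon/2-\zeta$ for some $\zeta>0$ depending only on $\pi$. An update at $s>t$ requires $g^0(w_{s-1})\ge\epsilon/2-4\delta_s$. Hence $T\le t$ as soon as $4\delta_t<\zeta$. Finally, $(t+1)h(t+1)\le2th(t)$. □

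Although an exponential bound cannot hold forever, it can hold over a finite range of times. Our last theorem finds the best exponent when $Z$ is finite. Let
$$d_F(\pi,\pi')=2\arccos\sum_z\sqrt{\pi(z)\pi'(z)}$$
be the Fisher–Rao distance. Put
$$B(w)=\{\pi:g_\pi(w)>\epsilon\},\qquad\rho=\inf_\pi\sup_{w\in D}d_F(\pi,B(w)).$$
Each $B(w)$ is nonempty and relatively open. If $w$ minimizes $L_\pi$, then $g_{\pi'}(w)\le\|\pi-\pi'\|_1\le d_F(\pi,\pi')$. Thus $\epsilon\le\rho<\infty$.

Let $\kappa(n,N)$ be the supremum of those $\kappa$ for which some algorithm admissible for $\mathcal I$ satisfies
$$\sup_\pi P_\pi(T>t)\le e^{-\kappa t},\qquad n\le t\le N.\tag{10}$$

**Theorem 3.3:** Let $Z$ be finite, and let Assumptions 2.1 and 2.2 hold. If $\Lambda:=\log(N/n)\to\infty$ with $\Lambda\le n^{1/4}$, then
$$\kappa(n,N)=(1+o(1))\,\frac{\rho^2}{2\log^2(N/n)}.$$

*Proof.* Fix $0<\alpha<\rho/4$. Constants may depend on $\alpha$, which tends to 0 at the end.

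*Step 1: no larger exponent is possible.* Choose $\pi^0$ of full support with $\sup_wd_F(\pi^0,B(w))<\rho+\alpha$. Every $B(w)$ contains a law of full support within distance $\rho+\alpha$ of $\pi^0$. By compactness of $D$, finitely many such laws $\pi^1,\dots,\pi^r$ satisfy $\bigcap_iS_{\pi^i}=\emptyset$.

Fix $i$, and now let $(\pi_x)_{0\le x\le1}$ be the constant-speed geodesic from $\pi^0$ to $\pi^i$. It stays in the interior of the simplex. Let $x(s)$ be $(1+\alpha)\log(s/n)/\Lambda$ truncated to $[0,1]$. Under $Q$, draw $z_s\sim\pi_{x(s)}$ independently.

Let $\mathsf D$ be the Rényi divergence of order $1+\alpha$. It is additive over products, and Hölder's inequality gives
$$Q(E)\le\big(e^{\mathsf D(Q\|R)}R(E)\big)^{\alpha/(1+\alpha)}.\tag{11}$$
The Fisher information along the geodesic is $d_F(\pi^0,\pi^i)^2$. By Taylor's formula,
$$\mathsf D(\pi_x\|\pi_y)\le\tfrac12(1+\alpha)(\rho+\alpha)^2(x-y)^2+C|x-y|^3.$$

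For $n<t\le N$, compare the first $t$ observations with the i.i.d. law $\pi_y$, where $y=x(t/e)$. We have
$$|x(s)-y|\le(1+\alpha)|\log(es/t)|/\Lambda,\qquad \int_0^1(1+\log u)^2du=1,$$
and $|1+\log u|^3$ is integrable on $(0,1)$. So, uniformly in $t$, the divergence is at most $(1+o(1))\kappa_0t$, where
$$\kappa_0=(1+\alpha)^3(\rho+\alpha)^2/(2\Lambda^2).$$

Suppose that (10) holds with $\kappa=(1+\alpha)\kappa_0$. Then (11) gives
$$\sum_{n<t\le N}Q(w_t\ne w_{t-1})\le\sum_{t>n}e^{-ct/\Lambda^2}\to0.$$

Moreover, $x(s)=1$ for $s\ge Ne^{-\alpha\Lambda/(1+\alpha)}$. The divergence of the first $N$ observations from $P_{\pi^i}$ is therefore at most $CNe^{-\alpha\Lambda/(1+\alpha)}=o(\kappa N)$. Admissibility and (10) give $P_{\pi^i}(w_N\notin S_{\pi^i})\le e^{-\kappa N}$, so (11) yields $Q(w_N\notin S_{\pi^i})\to0$.

It follows that $Q(w_n\notin S_{\pi^i})\to0$ for each $i$. This is impossible, because the law of $w_n$ does not depend on $i$. Hence $\kappa(n,N)\le(1+\alpha)\kappa_0$ eventually.

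*Step 2: an algorithm.* Let $\bar\pi$ be the mixture of $\pi$ with the uniform law. The latter is given a fixed positive weight, small enough that $d_F(\pi,\bar\pi)\le\alpha$ for all $\pi$.

Put $\lambda=1+\alpha$, and choose an integer $W$ with $\lambda^{-W}\le\alpha$. For $i\ge-W$, let $t_i=\lceil n\lambda^i\rceil$, and let $q_i$ be the empirical law of $z_1,\dots,z_{t_i}$, smoothed in the same way. For $i\ge0$, define
$$v=\frac{\rho-4\alpha}\Lambda,\qquad v_i=v\min\{1,(N/t_i)^{1/4}\},\qquad r_i=\alpha+\log\lambda\sum_{0\le j<i}v_j.$$
For large $\Lambda$, we have $r_i\le\alpha+v(\Lambda+5)\le\rho-2\alpha$.

The algorithm keeps a centre $q$. It *resets* at $t_0=n$, and at each later $t_k$ for which $d_F(q_k,q)>r_k$. A reset at $t_k$ sets $q=q_k$ and selects $w$ with $d_F(q,B(w))>\rho-\alpha$. The hypothesis changes at no other time.

If there are finitely many resets, then $q_k\to\bar\pi$ implies that the final centre satisfies $d_F(\pi,q)\le\rho-\alpha$. The final hypothesis then lies in $S_\pi$.

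*Step 3: the probability of a reset.* Fix $k\ge1$. Cut the first $t_k$ observations into $W+1$ blocks at $t_{k-W},\dots,t_{k-1}$. Let the blocks have lengths $n_b$ and smoothed empirical laws $f_b$, and put
$$H=\sum_bn_b\,\mathrm{KL}(f_b\|q_k).$$

By the method of types [13], a block of length $m$ has a given empirical law $f$ with probability at most $e^{-m\mathrm{KL}(f\|\pi)}$. Smoothing does not increase KL, and $q_k$ minimizes $\sum_bn_b\mathrm{KL}(f_b\|\cdot)$. Hence, for every $\pi$ and $x\ge0$,
$$P_\pi(H\ge x)\le(t_k+1)^{|Z|(W+1)}e^{-x}.\tag{12}$$

We claim that, for large $\Lambda$, a reset at $t_k$ implies
$$H\ge(1-\alpha)^3t_kv_k^2/2.\tag{13}$$

We may assume $H\le t_kv_k^2$. Since $n_b\ge ct_k$, Pinsker's inequality shows that all the $f_b$, and therefore $q_{k-W},\dots,q_k$, are within $O(v)$ of one another. Their masses are bounded below by the smoothing. Up to factors $1+o(1)$, both $2\,\mathrm{KL}$ and $d_F^2$ between these laws thus equal the squared distance in the norm $\|f\|^2=\sum_zf(z)^2/q_k(z)$.

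Put $d_i=d_F(q_i,q_{i+1})$. Merging the blocks one at a time gives
$$\sum_bn_b\|f_b-q_k\|^2=\sum_{i=k-W}^{k-1}\frac{t_it_{i+1}}{t_{i+1}-t_i}\|q_{i+1}-q_i\|^2,$$
and so
$$2H=(1+o(1))\frac n\alpha\sum_{i=k-W}^{k-1}\lambda^{i+1}d_i^2.\tag{14}$$

The old centre is more than $r_k\ge\alpha$ away from $q_k$, so it was chosen before $t_{k-W}$. Let $u=v_k\log\lambda$. For $k-W\le j<k$, there was no reset at $t_j$, and the triangle inequality gives
$$\sum_{i=j}^{k-1}d_i\ge r_k-r_j\ge(k-j)u.$$
The weights $\lambda^{i+1}$ increase, so summation by parts yields $\sum_i\lambda^{i+1}(d_i-u)\ge0$. Since $d_i^2\ge u^2+2u(d_i-u)$ and $\log^2\lambda\ge(1-\alpha)\alpha^2$, we get
$$\sum_i\lambda^{i+1}d_i^2\ge u^2\lambda^{k+1}\frac{1-\lambda^{-W}}\alpha\ge(1-\alpha)^2\alpha\lambda^kv_k^2.$$
Together with (14), this proves (13).

*Step 4: summation.* Since $\Lambda\le n^{1/4}$, we have $t_kv_k^2\ge c\sqrt{t_k}$ for all $k\ge1$. Also, $t_kv_k^2\ge tv^2$ whenever $t_k>t$ and $t\le N$. Summing (12) at the levels (13) over $t_k>t$ gives, for large $\Lambda$,
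$$P_\pi(T>t)\le e^{-(1-\alpha)^4v^2t/2}\sum_{k\ge1}(t_k+1)^Ce^{-c\sqrt{t_k}}\le e^{-(1-\alpha)^4v^2t/2},\qquad n\le t\le N.$$
The reset probabilities are summable, so the algorithm is admissible by Step 2. Hence $\kappa(n,N)\ge(1-\alpha)^4v^2/2$. Letting $\alpha\to0$ completes the proof. □

## 4 Examples

We first compare RSAGD with the optimal bounds on a least squares problem. Take
$$D=Z=[-1/2,1/2],\qquad\ell(w,z)=(w-z)^2,\qquad0<\sigma\le\sqrt\epsilon\le1/4.$$
Let the observations be i.i.d. and equal to $\pm\sigma$ with equal probabilities.

**Claim 4.1:** If $w_0$ is uniform on $D$, then for every step size RSAGD satisfies $P(T>t)\ge\sigma/(120t)$ for all $t\ge1$. In particular, $E[T]=\infty$.

*Proof.* With probability $\sigma/(4\sqrt t)$, we have $w_0=\sqrt\epsilon+\sigma v$ for some $0<v\le1/(4\sqrt t)$. Fix such a $w_0$. Then $g_\pi(w_0)>\epsilon$. Since $\Delta_s\to0$ and the search points visit every neighbourhood of 0 infinitely often, an update eventually occurs almost surely.

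Let $V_s=\sigma^{-1}\sum_{i\le s}z_i$. If $V_s>vs$, then
$$L_s(w_0)-\min_DL_s=(w_0-\sigma V_s/s)^2<\epsilon.$$
So $T>t$ almost surely on the event that $V_s>vs$ for all $1\le s\le t$.

We bound the probability of this event by the cycle argument of Dvoretzky and Motzkin [14]. Let $x_1,\dots,x_t\le1$ have sum $y>0$. Extend them periodically, let $Y_i$ be the partial sums, and put $F_i=\min_{j\ge i}Y_j$. Then $F_t-F_0=y$. Each increment $F_{i+1}-F_i$ is at most 1, and it is positive only if $Y_j>Y_i$ for all $j>i$. Thus at least $y$ of the $t$ cyclic shifts have all partial sums positive.

By exchangeability and the moment bound $E|V_t|\ge\sqrt{t/3}$,
$$P(V_s>vs\text{ for all }1\le s\le t)\ge\frac{E(V_t-vt)^+}t\ge\Big(\frac1{2\sqrt3}-\frac14\Big)\frac1{\sqrt t}\ge\frac1{30\sqrt t}.$$
Multiplying the two probabilities proves the claim. □

The same proof applies if the candidate is the exact empirical minimizer, so the heavy tail is caused by the constant threshold. On this problem, Theorem 3.1 gives the tail $C\exp\{-t/(\log t)^b\}$ for any chosen $b>2$, uniformly over all i.i.d. laws.

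As a second example, consider learning the more likely of two labels. Take $D=Z=\{0,1\}$ and $\ell(w,z)=|w-z|$, and write $x=2\pi(1)-1$. Then
$$B(0)=\{x>\epsilon\},\qquad B(1)=\{x<-\epsilon\},\qquad d_F=|\arcsin x-\arcsin x'|.$$
The infimum defining $\rho$ is attained at $x=0$, so $\rho=\arcsin\epsilon$. All the lower bounds of Sect. 3 therefore already hold with two hypotheses. In the regime of Theorem 3.3,
$$\kappa(n,N)\sim\frac{(\arcsin\epsilon)^2}{2\log^2(N/n)}.$$

## 5 Conclusion

We have determined how far the finite-step guarantee of [1] can be made quantitative for nontrivial problems with bounded Lipschitz losses. For i.i.d. and noncritical polynomially \*-mixing data, the regular distribution-free tails of the last update are characterized by an integral test. A modification of RSAGD attains every rate that passes the test. Dependence changes the critical power of the logarithm only when $a<1/2$.

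At $a=1/2$ we have found the critical power, which is 2, but not an exact integral test. That test remains open, as does the leading constant for infinite alphabets or dependent data.
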